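# How does the smallest interpolating ReLU network generalize? A Cover–Hart theorem for real weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that fit noisy labels exactly often show *tempered overfitting*: their test error exceeds the Bayes error but is controlled by the noise level. For the smallest network that fits the data, this has been proved when the weights are quantized and the activations are thresholds. We treat deep ReLU networks with arbitrary real weights, in every fixed dimension and under arbitrary label noise. There are three results. i) If the depth budget tends to infinity subpolynomially, the test error of every interpolator with the fewest parameters converges almost surely to the nearest neighbor limit of Cover and Hart, which is at most twice the Bayes error. The same holds without a depth budget if one minimizes the number of neurons and allows skip connections. ii) At every sufficiently large fixed depth, and at unrestricted depth, interpolators with the fewest parameters overfit in a tempered way and never benignly. iii) Benign interpolation is possible exactly when the size budget exceeds the minimum by a factor tending to infinity. The exact limits follow from determining the number of bits that a ReLU network can store, including the leading constant.

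## 1 Introduction

Deep networks are commonly trained until they classify every training example correctly, mislabeled ones included [27]. Their test error then tends to be neither optimal nor useless. It grows with the noise level, a behavior called *tempered overfitting* [17]. Their predictions on new inputs also appear to reproduce the noise in the training labels, as the nearest neighbor rule does [20].

A basic model of a learner that prefers simple solutions takes the smallest network that fits. Given independent labeled examples $(X_i,Y_i)$ and a family $\mathcal F$ of networks, this learner solves

$$\min_{f\in\mathcal F}\ \operatorname{size}(f)\qquad\text{subject to}\qquad f(X_i)=Y_i,\quad i=1,\dots,n. \tag{1.1}$$

Manoj and Srebro [18] proved tempered overfitting for the shortest interpolating program. Harel et al. [10] proved it for (1.1) over threshold networks with binary weights. In both cases size is a description length. To our knowledge, the behavior of (1.1) for deep ReLU networks with real weights has remained open. Two obstacles separate it from the discrete case.

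- A real weight has no bounded description length. One can fit the noise by patching a good classifier on small cubes around the samples [22], and shrinking the cubes costs no parameters. It is therefore unclear whether counting parameters says anything about how far the noise spreads.
- The VC dimension of ReLU networks is known at best up to constant factors [2], which is too coarse to determine the risk. With 10% label noise, we show that 1.45 times the minimum size admits interpolators that disagree with the Bayes rule on 1% of the inputs. At 2.14 times the minimum, there are interpolators no better than guessing.

This leads to our question:

*What is the test error of the smallest ReLU network that interpolates noisy data?*

Write $\eta_y(x)=\mathbb P(Y=y\mid X=x)$, and let $H$ be the conditional entropy of $Y$ given $X$, in bits. Our contributions are as follows.

- **An exact limit.** With a depth budget $L_n\to\infty$, $L_n=n^{o(1)}$, the smallest fully connected interpolator has $(2H+o(1))\,n/(L_n\log_2 n)$ parameters. With skip connections and any depth, the smallest interpolator has $((6H+o(1))\,n)^{1/3}$ neurons. In both cases *every* minimizer asymptotically reproduces the conditional law $\eta$, and its test error tends to $1-\mathbb E\sum_y\eta_y(X)^2$.
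- **Tempered overfitting.** At a large fixed depth $L$, the test error is asymptotically within $O(\sqrt{H/L})$ of that limit. Both at fixed depth and when parameters are minimized over all depths, the error stays away from the Bayes error but vanishes with the noise.
- **The cost of doing better.** In the cases with an exact limit, we determine the size needed for any prescribed behavior on new inputs. In all cases we find the threshold for benign overfitting.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the upper and lower bounds on size, and Section 5 applies them to (1.1). Section 6 concludes. The theorems are proved in the Appendix.

## 2 Related Work

The closest work is that of Harel et al. [10], on threshold networks of fixed depth with binary weights and Boolean inputs. Suppose that a teacher network has error $p$, and let $h$ be the binary entropy. They bound the expected error of the smallest interpolator by $1-2^{-h(p)}+o(1)$, and obtain $2p(1-p)+o(1)$ when the noise is independent of the input. These curves first appeared in [18], as did the idea of describing noise by the seed of a hash function. Those papers give finite-sample guarantees, whereas ours are asymptotic for a fixed distribution. We allow real weights and ReLU activations, need no teacher, and obtain the exact limit for input-dependent noise.

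Other work minimizes a norm. Benign overfitting occurs in linear regression [3], tempered overfitting in shallow univariate ReLU networks [12, 14], and harmful overfitting in Sobolev spaces [13]. Nikolaou [21] gives an information-theoretic reading of these regimes. Shi et al. [22], building on [15], construct accurate interpolating ReLU networks with $O(n)$ additional parameters by patching a teacher locally. Our construction uses their patching step for a vanishing fraction of the sample.

The capacity of ReLU networks is bounded above by counting sign patterns [2, 4, 9], and below by extracting bits from real weights [2, 4]. Bit extraction gives memorization with $\widetilde O(\sqrt n)$ parameters [25]; see [26] for the tradeoff between width and depth. We refine both arguments until their leading constants meet, as Lupanov did for Boolean circuits [16].

Several other ingredients are borrowed: folding maps [24], storing one seed per bucket [5], extracting randomness from the data by hashing [11, 19], and symmetrizing with a large ghost sample [8]. The lower bound generalizes the counting argument for approximate membership [6].

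## 3 Problem settings and common assumptions

**Learning framework.** The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)\in[0,1)^d\times\{1,\dots,K\}$. Their law does not depend on $n$. The marginal law of $X$ is $\mu$, and $\eta$ is only assumed measurable. Put

$$R(f)=\mathbb P(f(X)\ne Y),\qquad R^*=1-\mathbb E\max_y\eta_y(X),\qquad R_{\rm NN}=1-\mathbb E\sum_y\eta_y(X)^2 .$$

The last quantity is the nearest neighbor limit, and $R^*\le R_{\rm NN}\le2R^*$ [7]. An *interpolator* $f_n$ satisfies $f_n(X_i)=Y_i$ for all $i\le n$. Logarithms have base two.

**Model formulation.** Let $\sigma(t)=\max\{t,0\}$. A *layered network* is a fully connected network

$$A_{\ell+1}\circ\sigma\circ A_\ell\circ\cdots\circ\sigma\circ A_1,$$

with affine maps $A_j:\mathbb R^{k_{j-1}}\to\mathbb R^{k_j}$, $k_0=d$ and $k_{\ell+1}=K$. It has $\ell$ hidden layers and $\sum_j(k_{j-1}+1)k_j$ parameters.

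In a *skip network*, each neuron applies $\sigma$ to an affine function of the input and all earlier neurons. The $K$ outputs are affine in the input and the neurons. Both kinds of network predict the index of the largest output, with ties going to the smallest index. All weights are arbitrary real numbers.

We consider three settings. Each has a capacity function $\operatorname{cap}_n$, which converts size into bits, and a slack $\lambda\ge1$.

| Setting | Networks | Size $s$ | $\operatorname{cap}_n(s)$ | $\lambda$ |
|---|---|---|---|---|
| I | layered, at most $L_n$ hidden layers | parameters | $\frac12(L_n+1)\,s\log n$ | $1+C_a/\liminf L_n$ |
| II | skip, any depth | neurons | $s^3/6$ | $1$ |
| III | layered, any depth | parameters | $s^2$ | $48$ |

In Setting I we require $C_a\le L_n= n^{o(1)}$, where $C_a$ depends only on the exponent $a$ below. We write $\operatorname{cap}_n(f)$ for $\operatorname{cap}_n(\operatorname{size}(f))$.

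**Common assumption.** The following condition is in force throughout.

**Assumption 1 (spread-out inputs).** There are $a\in(0,1]$ and $C_\mu<\infty$ such that every cube of side $r$ has $\mu$-measure at most $C_\mu r^a$.

**Remark 1.** Every bounded density satisfies this with $a=1$, as does every bounded density on a compact smooth submanifold of positive dimension. For these distributions $C_a$ is an absolute constant. The assumption keeps the samples polynomially separated. Exponentially close points can require $\Omega(n)$ parameters to interpolate [23].

## 4 Main Results for Interpolators with a Prescribed Limit

### 4.1 Notations

An interpolator of noisy labels oscillates rapidly, so we describe it through its local label frequencies. A *kernel* $q$ assigns measurably to each $x$ a probability vector $(q_y(x))_{y\le K}$. We write $f_n\rightharpoonup q$ if

$$\mu\big(A\cap\{f_n=y\}\big)\longrightarrow\int_Aq_y\,d\mu\qquad\text{for every Borel set }A\text{ and every }y .$$

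This is weak convergence of the indicators $\mathbf 1\{f_n=y\}$ in $L^2(\mu)$. Every sequence of classifiers therefore has a convergent subsequence, and it suffices to test convergence on dyadic cubes. Define

$$R(q)=1-\mathbb E\,q_Y(X),\qquad \mathcal H(q)=\mathbb E\log\frac1{q_Y(X)},\qquad H=\mathcal H(\eta).$$

If $f_n\rightharpoonup q$, then $R(f_n)\to R(q)$. The cross-entropy $\mathcal H(q)$ controls this limit.

**Proposition 1.** *Every kernel $q$ satisfies $\mathcal H(q)\ge H$, with equality only if $q=\eta$ almost everywhere. Moreover,*

$$|R(q)-R_{\rm NN}|\le\sqrt{\mathcal H(q)-H},\qquad R(q)\le1-2^{-\mathcal H(q)} .$$

*If $\delta>0$ and $\pi_\delta:=\mathbb P\big(\eta_Y(X)\le\max_y\eta_y(X)-\delta\big)>0$, then*

$$R(q)\ge R^*+\delta\,\pi_\delta\,2^{-\mathcal H(q)/\pi_\delta}.$$

*Proof.* We have $\mathcal H(q)-H=\mathbb E\,\mathrm{KL}(\eta(X)\|q(X))$. Also, $|R(q)-R_{\rm NN}|=|\mathbb E\sum_y\eta_y(q_y-\eta_y)|$ is at most the mean total variation distance between $q(X)$ and $\eta(X)$. Pinsker's and Jensen's inequalities give the first claim and the first bound. Jensen's inequality also gives $\mathbb E q_Y(X)\ge2^{-\mathcal H(q)}$.

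For the last bound, let $N$ be the set of pairs $(x,y)$ with $\eta_y(x)\le\max_{y'}\eta_{y'}(x)-\delta$. Since $\eta_y\le1$,

$$R(q)-R^*\ge\delta\,\mathbb E\sum_yq_y(X)\mathbf 1_N(X,y)\ge\delta\,\pi_\delta\,\mathbb E[q_Y(X)\mid N].$$

Apply Jensen's inequality and $\mathbb E[\log(1/q_Y(X))\mid N]\le\mathcal H(q)/\pi_\delta$. ∎

We call the distribution *noisy* if $\pi_\delta>0$ for some $\delta>0$. This means that the observed label fails to be a most likely label with positive probability.

### 4.2 The size of an interpolator with a given limit

**Theorem 1 (upper bound).** *Fix a setting and a kernel $q$ with $\mathcal H(q)<\infty$. Almost surely there are interpolators $f_n\rightharpoonup q$ with*

$$\limsup_{n\to\infty}\frac{\operatorname{cap}_n(f_n)}n\le\lambda\,\mathcal H(q).$$

**Theorem 2 (lower bound).** *In each setting, the following holds almost surely, simultaneously for all kernels $q$ and all sequences of interpolators. If $f_n\rightharpoonup q$ along a subsequence, then along that subsequence*

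$$\liminf\frac{\operatorname{cap}_n(f_n)}n\ge\mathcal H(q).$$

**Remark 2.** The bounds coincide when $\lambda=1$. For example, let $K=2$, and let the labels be those of a measurable $f^*$, flipped independently with probability $p\in(0,\frac12)$. Among interpolators with $\mu(f_n\ne f^*)\to\varepsilon\in(0,1)$, the least asymptotic capacity per sample is

$$p\log\frac1\varepsilon+(1-p)\log\frac1{1-\varepsilon}.$$

Indeed, by Jensen's inequality the cheapest kernel flips $f^*$ with constant probability $\varepsilon$. The expression is smallest at $\varepsilon=p$. Taking $p=0.1$ and $\varepsilon\in\{0.01,0.5\}$ in Setting I with $L_n\to\infty$ gives the numbers in Section 1.

## 5 Main Results on Minimum-Size Interpolators

### 5.1 Generalization of the smallest interpolators

The inputs are almost surely distinct, so (1.1) has a solution. Call a sequence of interpolators *minimal* if its sizes are within a factor $1+o(1)$ of the minimum. This includes every choice of exact minimizers.

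**Theorem 3 (the nearest neighbor limit).** *Consider Setting I with $L_n\to\infty$, or Setting II. Almost surely, every minimal sequence satisfies*

$$\frac{\operatorname{cap}_n(f_n)}n\to H,\qquad f_n\rightharpoonup\eta,\qquad R(f_n)\to R_{\rm NN}.$$

**Remark 3.**

1) The second limit says that $\mathbb P\big((X,f_n(X))\in E\big)\to\mathbb P\big((X,Y)\in E\big)$ for every Borel set $E$, where $(X,Y)$ is a fresh example. This is a form of the distributional generalization conjectured in [20], here for the rule (1.1).

2) Under independent binary label flips of rate $p$, the limiting error is $2p(1-p)$.

3) No tie-breaking rule among the minimizers can change the limit.

**Theorem 4 (tempered overfitting).** *In each setting, almost surely every minimal sequence satisfies*

$$\limsup|R(f_n)-R_{\rm NN}|\le\sqrt{(\lambda-1)H},\qquad\limsup R(f_n)\le1-2^{-\lambda H},$$

*and, whenever $\pi_\delta>0$,*

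$$\liminf R(f_n)\ge R^*+\delta\,\pi_\delta\,2^{-\lambda H/\pi_\delta}>R^* .$$

**Remark 4.** Fano's inequality gives $H\le h(R^*)+R^*\log K$, so the upper bound vanishes with the noise. At fixed depth $L$, the first bound is $\sqrt{C_aH/L}$. Whenever the nearest neighbor limit beats random guessing, so do all minimal sequences at a large enough fixed depth. In Setting III our bounds give this conclusion only for small noise.

### 5.2 The size needed for benign overfitting

**Theorem 5 (threshold for benign overfitting).** *Fix a setting, a noisy distribution, and deterministic size budgets $s_n$. If $\operatorname{cap}_n(s_n)/n\to\infty$, then almost surely there are interpolators with $R(f_n)\to R^*$ and $\operatorname{size}(f_n)\le s_n$ for all large $n$. Otherwise, almost surely there are none.*

**Remark 5.** The thresholds are $\omega(n/\log n)$ parameters at fixed depth, $\omega(\sqrt n)$ parameters at unrestricted depth, and $\omega(n^{1/3})$ neurons. By Theorems 1 and 2, each is the minimum size times a diverging factor. This explains why thin patches do not make (1.1) benign: a minimizer cannot afford even one parameter per noisy label.

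## 6 Conclusion

In each of the three settings, the smallest interpolating ReLU networks overfit in a tempered way, although their weights are unrestricted. Where we determine the capacity with its leading constant, every minimizer has the nearest neighbor limit.

We have not determined the exact limit at fixed depth or in Setting III, and depths below $C_a$ are not covered. The constructions use weights of growing precision. The results describe the solutions of (1.1) and make no claim about finding them by gradient methods.

# Appendix

## A Proof of Main Results in Section 4

### A.1 Proof of Theorem 1

The network hashes its input to a bucket, reads the seed stored for that bucket, and turns the seed and the input into a label. Almost all of its size goes into the table of seeds.

Seeds have $b$ bits, where $b=\lceil\log n\rceil$ in Setting I and $b=\lceil\log^2n\rceil$ in Settings II and III. Throughout, $n$ is large. We write $\Delta(u,u')$ for the Hamming distance between bit strings, identifying integers with their binary digits. For fixed $u'$ it is affine in $u$.

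**Lemma 1 (elementary operations).** *Layered networks perform the following operations exactly.*

*(a) In one hidden layer: testing a bit string for equality with a fixed string (one neuron), multiplying a bit by a number in a fixed interval $[0,M]$ (one neuron), and taking the parity of $r$ bits ($r$ neurons).*

*(b) For any $\tau\in(0,1)$: computing the binary digits of $\lfloor t\rfloor$ for all $t\in[0,2^r)$ with fractional part at most $1-\tau$. This takes width $O(n^{1/10}+r)$ and $O(1+r/\log n)$ layers, with absolute constants.*

*Proof.* For (a), use $\sigma(1-\Delta(u,u'))$ and $zv=\sigma(v-M(1-z))$. Parity is a piecewise linear function of the sum of the bits, with $r$ pieces.

For (b), work in a base $k$ that is a power of two of order $n^{1/10}$. For an integer $c$ and every admissible $t$,

$$\mathbf 1\{t\ge c\}=\big(\sigma(t-c+\tau)-\sigma(t-c)\big)/\tau .$$

The leading base-$k$ digit of $t$, and each of its bits, is a linear combination of fewer than $k$ such steps. Subtracting the contribution of this digit preserves the fractional part. Repeat, carrying forward the bits already found. ∎

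Part (b) also gives quotients and remainders on division by a fixed integer. Call a module *auxiliary* if it consists of polylogarithmically many of these operations, with $r$ polylogarithmic. Such a module has at most $n^{1/10+o(1)}$ neurons and $n^{1/5+o(1)}$ parameters, which is negligible in all three settings. We separate consecutive modules by a layer of polylogarithmic width that holds the current nonnegative values. Thus wide layers of different modules are never adjacent.

**Lemma 2 (memory).** *Fix $\gamma>0$ and let $T=\lceil\gamma n/b\rceil$. For every table $s:\{0,\dots,T-1\}\to\{0,1\}^b$, some network maps the digits of $t$ to $s(t)$ and carries $O(b)$ further input bits unchanged. Uniformly over tables, it can be taken to have:*

- *in Setting I, for any integers $1\le D= n^{o(1)}$, at most $(2+o(1))\gamma n/(D\log n)$ parameters and $D+O(1)$ hidden layers, with an absolute constant;*
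- *in Setting II, at most $(1+o(1))(6\gamma n)^{1/3}$ neurons;*
- *in Setting III, at most $(1+o(1))\sqrt{48\gamma n}$ parameters.*

*Proof.* Let $b'=b+3$ and $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. Pack $F$ seeds $s_0,\dots,s_{F-1}$ into a *word* $\theta\in[0,\frac12)$ with binary expansion

$$\theta=0.\ 0\,s_0\,01\ \ 0\,s_1\,01\ \cdots\ 0\,s_{F-1}\,01 .$$

Then $2^{b+1}\Lambda(2^{\varphi b'}\theta)\in s_\varphi+[\frac14,\frac12)$ for $0\le\varphi<F$. By Lemma 1(b), it suffices to compute

$$\Lambda(2^{\varphi b'}\theta)\quad\text{with error at most }2^{-b-4}. \tag{A.1}$$

*Settings I and III.* For integers $k\ge2$ and $D\ge1$, put

$$F=\lfloor D\log k/b'\rfloor+1,\qquad w=\lceil\sqrt{T/F}\rceil .$$

Store the table in words $\theta_{ij}$, $0\le i,j<w$. Two divisions convert $t$ into an address $(i,j,\varphi)$.

One layer has the $w$ neurons $v_{i'}=\sigma(1-\Delta(i,i'))$. The next has the $w$ neurons

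$$\sigma\Big(\sum_{i'}\theta_{i'j'}v_{i'}-\Delta(j,j')\Big),\qquad0\le j'<w .$$

Their sum is $\theta=\theta_{ij}$, which we place in a narrow layer. A weighted sum of the $F$ neurons $\sigma(\theta-\Delta(\varphi,\varphi'))$ then gives

$$z=2^{\varphi b'}k^{-D}\theta\in[0,\tfrac12],$$

which we again place in a narrow layer.

On $[0,\frac12]$, the function $\Lambda(k\,\cdot)$ is a linear combination of $k$ ReLUs. Also $\Lambda(k\Lambda(t))=\Lambda(kt)$ for all $t$. So $D$ layers of $k$ neurons compute $\Lambda(k^Dz)$, which is the value in (A.1) without error. All other steps take $O(1)$ layers in Setting I.

In Setting I, take $k=\lfloor\sqrt n/(D\log n)\rfloor$, so that $\log k=(\frac12-o(1))\log n$. Carry the extra bits in separate neurons. The two storage layers cost

$$(1+o(1))w^2\le(1+o(1))\frac{Tb'}{D\log k}=(2+o(1))\frac{\gamma n}{D\log n}$$

parameters. The folding layers cost $O(Dk^2)=O(n/(D\log^2n))$, and the remaining layers are negligible.

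In Setting III, first pack the extra bits into one integer, and unpack it at the end. Take $k=2$ and $D=\lceil\sqrt{\gamma n/12}\rceil$. The folding layers have width three and cost at most $12D$ parameters. Storage costs $(1+o(1))\gamma n/D$. The selection of $\varphi$ costs $O(F\log n)=o(\sqrt n)$. The total is $(1+o(1))\sqrt{48\gamma n}$.

*Setting II.* Here the same neurons select, store or fold, depending on the address. Number the neurons $1,\dots,U$, where $U=Gw$ and $G=\lceil\log n\rceil$. Split them into $G$ consecutive blocks of $w$ neurons, and let $g(r)$ be the block of neuron $r$.

To each pair $(i,j)$ with $g(i)<g(j)=g$, assign a word $\theta_{ij}$ holding $\lfloor(G-g)w/b'\rfloor+1$ seeds. The number of seeds stored is at least

$$\frac{w^3}{b'}\sum_{g=1}^G(g-1)(G-g)=\frac{w^3}{b'}\binom G3 .$$

Choose the least $w$ for which this is at least $T$. Then $U=(1+o(1))(6\gamma n)^{1/3}$. An auxiliary module converts $t$ into an address $(i,j,\varphi)$ and computes $g=g(j)$.

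Let $\varepsilon_l=2^{-3Ul}$. Put $\bar\theta_{lr}=1-\theta_{lr}$ if $g(l)<g(r)$, and $\bar\theta_{lr}=0$ otherwise. The neurons compute

$$v_r=\sigma\Big(c_r-\sum_{l<r}\big(2-\varepsilon_{g(r)}\bar\theta_{lr}\big)v_l\Big).$$

Only the controls $c_r$ depend on the address. With $\omega_r=2\varepsilon_g2^{U-r-\varphi b'}$, they are

$$c_r=\begin{cases}1-\Delta(r,i),&g(r)<g,\\2-\Delta(r,j),&g(r)=g,\\2+2\varepsilon_g-\omega_r/2,&g(r)>g.\end{cases}$$

In the first $g$ blocks we have $v_i=1$ and $v_j=\varepsilon_g(1-\theta_{ij})$, and all other neurons vanish. Set

$$\zeta_r=2+2\varepsilon_g-2\sum_{l\le r}v_l .$$

Then $\zeta_{gw}=2\varepsilon_g\theta_{ij}$. This lies in $[0,\omega_{gw}/2]$, because $\varphi b'\le U-gw$. For $r>gw$,

$$\zeta_r=\zeta_{r-1}-2\sigma(\zeta_{r-1}-\omega_r/2+e_r),\qquad0\le e_r\le\varepsilon_{g+1}\sum_{l<r}v_l .$$

With $e_r=0$, this update is 1-Lipschitz and sends $\operatorname{dist}(z,\omega_{r-1}\mathbb Z)$ to $\operatorname{dist}(z,\omega_r\mathbb Z)$ for every $z$. As long as $\zeta_{r-1}\ge-1$, we have $\sum_{l<r}v_l\le2$, so the update adds an error of at most $4\varepsilon_{g+1}$. By induction,

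$$\big|\zeta_r-\operatorname{dist}(2\varepsilon_g\theta_{ij},\omega_r\mathbb Z)\big|\le4(r-gw)\,\varepsilon_{g+1}<1 .$$

Since $\omega_U=2\varepsilon_g2^{-\varphi b'}\ge2\varepsilon_g2^{-U}$, it follows that

$$\big|\zeta_U/\omega_U-\Lambda(2^{\varphi b'}\theta_{ij})\big|\le2U\,2^{-2U}\le2^{-b-4}.$$

This is the accuracy required in (A.1). It also shows that $\zeta_U>0$.

It remains to supply the controls and to divide by $\omega_U$. Both $\varepsilon_g$ and $\omega_U$ are powers of two whose exponents have $O(\log n)$ bits, and an auxiliary module computes these exponents from the address. A bounded nonnegative number $v$ can be multiplied by $2^{\pm e}$ with one neuron for each bit $e_l$ of $e$, through the updates

$$v\mapsto v+(2^{\pm2^l}-1)\,e_lv .$$

This produces $\varepsilon_g$, $\omega_U$ and $\zeta_U/\omega_U$.

Within one block, every $c_r$ is a fixed linear combination of the same $O(\log n)$ products. Each product multiplies the indicator of one of the three cases by $1$, $\varepsilon_g$, $\omega_U$, or a bit of $i$ or $j$. These products take $O(G\log n)$ neurons in total. The extra bits are available through skip connections. ∎

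Call a kernel *simple* if it is constant on the cubes of some dyadic grid and its entries are positive dyadic rationals. Fix such a grid, and let $A(x)$ be the cube containing $x$. Let $u(x)\in\{0,1\}^{dr}$ list the first $r=\lceil14b/a\rceil$ binary digits of each coordinate of $x$. By Assumption 1,

$$\max_u\mathbb P(u(X)=u)\le C_\mu2^{-14b}. \tag{A.2}$$

The next statement is a case of the leftover hash lemma [11].

**Lemma 3 (hashing).** *There is a matrix $M$ over $\mathbb F_2$ with $6b$ rows such that $(A(X),Y,Mu(X))$ is within $O(n^{-4})$ in total variation of $(A(X),Y,V)$, where $V$ is uniform and independent of $(X,Y)$.*

*Proof.* Fix a cube $A$ and a label $y$. Let $\nu(u)=\mathbb P(A(X)=A,\,Y=y,\,u(X)=u)$, let $|\nu|$ be its total mass, and let $\nu_M$ be its image under $M$. For uniformly random $M$, two distinct strings collide with probability $2^{-6b}$. Hence

$$\mathbb E_M\sum_v\big(\nu_M(v)-|\nu|2^{-6b}\big)^2\le\sum_u\nu(u)^2\le C_\mu2^{-14b}.$$

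By Cauchy–Schwarz, the expected sum of the absolute deviations is $O(2^{3b-7b})=O(n^{-4})$. Sum over the finitely many pairs $(A,y)$, and fix a matrix that does at least as well as the average. ∎

**Proof of Theorem 1.** We first treat a simple kernel $q$ and a number $\gamma>\mathcal H(q)$. Let $T=\lceil\gamma n/b\rceil$.

*Step 1: the classifier.* Split $Mu(x)$ into a $4b$-bit fraction $\xi\in[0,1)$ and two elements $\alpha,\beta$ of the field $\mathbb F_{2^b}$. Let $t=\lfloor T\xi\rfloor$ be the *bucket* of $x$, and call $(t,\alpha,\beta)$ its *tag*. By Lemma 3 and $T2^{-4b}\le n^{-3}$, the tag is uniform and independent of $(A(X),Y)$, up to total variation $O(n^{-3})$.

For each grid cube $A$, choose a map $Q_A:\mathbb F_{2^b}\to\{1,\dots,K\}$ that sends the uniform law to the value of $q$ on $A$. Since $q$ has dyadic entries, $Q_A$ need only read a constant number of bits. A table of seeds $s$ defines

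$$f^s(x)=Q_{A(x)}\big(\alpha+s(t)\beta\big).$$

For a uniform tag, $\alpha+s(t)\beta$ is uniform. So for *every* table, grid cube and label,

$$\mu(A\cap\{f^s=y\})=\int_Aq_y\,d\mu+O(n^{-3}). \tag{A.3}$$

*Step 2: choosing the seeds.* Treat the tags of the $n$ samples as independent, uniform, and independent of all cubes and labels. This changes probabilities by $O(n^{-2})$.

Fix a bucket. Let $S$ be the sum of $\ell_i=\log(1/q_{Y_i}(X_i))$ over its samples. Condition on the buckets, cubes and labels of all samples. Each of the $2^b$ seeds then fits all labels in this bucket with probability $2^{-S}$. These events are pairwise independent, since $(\alpha+s\beta,\alpha+s'\beta)$ is uniform for $s\ne s'$. By Chebyshev's inequality, no seed fits with conditional probability at most $\min\{1,2^{S-b}\}$.

For any $\kappa\in(0,1]$, the bucket therefore fails with probability at most

$$\mathbb E\,2^{\kappa(S-b)}\le2^{-\kappa b}\exp\Big(\frac nT\big(\mathbb E\,2^{\kappa\ell_1}-1\big)\Big).$$

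The variable $\ell_1$ is bounded and has mean $\mathcal H(q)$, and $n/T\le b/\gamma$. The logarithm of the right side is thus at most $-b\kappa\big(1-\mathcal H(q)/\gamma-O(\kappa)\big)$. A small fixed $\kappa$ gives failure probability at most $2^{-cb}$, for some constant $c\in(0,\frac13]$.

In Settings II and III, no bucket fails, outside an event of probability $O(n^{-2})$.

In Setting I, the expected number of failed buckets is at most $n^{1-c}$. Changing one sample changes their number by at most two. By McDiarmid's inequality, it exceeds $2n^{1-c}$ with probability at most $\exp(-n^{1-2c}/2)$. Each bucket has a binomial load of mean $O(b)$, so some load exceeds $b^2$ with probability at most $T2^{-b^2}$.

By (A.2), the strings $u(X_i)$ are distinct outside an event of probability $O(n^{-2})$. Apply the Borel–Cantelli lemma. Almost surely, for all large $n$, these strings are distinct and some table $s$ makes $f^s$ correct on all samples, except for at most $2b^2n^{1-c}$ samples in Setting I.

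*Step 3: the network.* Lemma 1(b), applied in parallel to the numbers $2^rx_j$, computes $u(x)$ unless one of them has fractional part above $1-\tau$. These exceptional sets decrease to the empty set as $\tau\to0$. Choose $\tau$ so that the exceptional set contains no sample and has measure at most $1/n$.

The tag is computed by parities and one floor. Lemma 2 supplies $s(t)$, carrying $u,\alpha,\beta$ along. Each bit of $\alpha+s(t)\beta$ is a parity of bits and products of two bits. Finally, $Q_{A(x)}$ is a function of a constant number of bits, so it is a linear combination of equality tests. Apart from the memory, all these modules are auxiliary.

In Setting I we patch the remaining errors locally, as in [22]:

$$f(x)=f^s(x)+\sum_{i:\,f^s(X_i)\ne Y_i}\big(Y_i-f^s(X_i)\big)\,\sigma\big(1-\Delta(u(x),u(X_i))\big).$$

Since $f^s(x)$ depends only on $u(x)$, this is a valid label, and $f$ interpolates. The patch takes one wide layer and $n^{1-c+o(1)}=o(n/(L_n\log n))$ parameters. By (A.2), it changes the classifier on a set of measure $o(1)$. In the other settings let $f=f^s$. The outputs $yf(x)-y^2/2$, for $y=1,\dots,K$, have their unique maximum at $y=f(x)$.

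In Setting I, Lemma 1(b) is used only with $O(b/a)$ digits, so the total depth is at most $D+C'$ for an integer $C'$ depending only on $a$. Take $D=L_n-C'$ and $C_a=2C'+2$. Then

$$\frac{\operatorname{cap}_n(f)}n\le(\gamma+o(1))\frac{L_n+1}{L_n-C'}\le(\gamma+o(1))\Big(1+\frac{C_a}{L_n}\Big).$$

In all three settings we have therefore obtained interpolators with $\operatorname{cap}_n(f)/n\le\lambda\gamma+o(1)$. They satisfy (A.3) with error $o(1)$.

*Step 4: general kernels.* Replacing $q$ by $(1-\varepsilon)q+\varepsilon/K$ raises $\mathcal H$ by at most $\log\frac1{1-\varepsilon}$. The averages of this kernel over finer and finer dyadic grids converge to it $\mu$-almost everywhere, and they are bounded below by $\varepsilon/K$. Their cross-entropies thus converge as well. After rounding, we obtain simple kernels $q^{(j)}$, on grids of mesh tending to zero, with

$$q^{(j)}\to q\ \text{ in }L^1(\mu),\qquad\limsup_j\mathcal H(q^{(j)})\le\mathcal H(q).$$

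Almost surely, Steps 1–3 apply to every $j$ with $\gamma=\mathcal H(q^{(j)})+1/j$. Let $j=j(n)$ tend to infinity so slowly that the error in the capacity bound, and the sum over all cubes of the errors in (A.3), both tend to zero. The resulting interpolators converge to $q$ on every dyadic cube and satisfy the stated bound. ∎

### A.2 Proof of Theorem 2

Let $\Pi_{\mathcal F}(m)$ be the largest number of labelings that a class $\mathcal F$ induces on $m$ inputs. Throughout this section, $m=n\lceil\log n\rceil$. We use the following form of Warren's bound.

**Lemma 4** ([1, Theorem 8.3]; see also [2]). *Let $p_1,\dots,p_N$ be polynomials of degree at most $D\ge1$ in $P\le N$ real variables. The vector $(\mathbf 1\{p_i>0\})_{i\le N}$ takes at most $2(2eND/P)^P$ values.*

**Lemma 5 (counting).** *Fix a setting and $\gamma>0$. Let $\mathcal F_n$ consist of the networks with $\operatorname{cap}_n(f)\le\gamma n$. Then $\log\Pi_{\mathcal F_n}(m)\le(\gamma+o(1))n$.*

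*Proof.* Fix $m$ inputs. Call a neuron active on an input if its pre-activation is positive. Once the states of all earlier neurons are fixed, a pre-activation is a polynomial in the parameters. Once all states are fixed, the predictions are determined by the signs of at most $mK^2$ differences of outputs.

*Setting I.* Write $L=L_n$ and $P=\lfloor2\gamma n/((L+1)\log n)\rfloor$. There are at most $(P+1)^L=2^{o(n)}$ architectures. Fix one, with hidden widths $k_1,\dots,k_\ell$, and add unused variables to reach $P$ parameters.

Reveal the states layer by layer. Given the earlier states, layer $j$ involves $mk_j$ polynomials of degree at most $L+1$. By Lemma 4, the logarithm of the number of labelings is at most

$$P\sum_{j=1}^\ell\log k_j+2P\log K+(L+1)\Big(1+P\log\frac{2em(L+1)}P\Big).$$

Since $m(L+1)/P=n^{o(1)}$, every term but the first is $o(n)$. Each $k_j$ is at most $P$, and so is each product $k_jk_{j+1}$. Pairing consecutive layers bounds the first term by $\frac12(L+1)P\log n\le\gamma n$.

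*Setting II.* Pad the networks to exactly $U=\lfloor(6\gamma n)^{1/3}\rfloor$ neurons. Reveal their states in consecutive batches of $J=\lceil\sqrt U\rceil$ neurons.

Fix the states in the batches before the $i$th. For each input and each neuron of batch $i$, list its pre-activation under every possible state of its predecessors within the batch. This gives at most $m2^J$ polynomials of degree at most $U$, and their signs determine the states in the batch. They involve only the parameters of the first $iJ$ neurons, of which there are at most $\frac12(iJ)^2+(d+1)iJ$.

The outputs contribute $O(U^2\log n)$ to the logarithm of the count. By Lemma 4, that logarithm is at most

$$\sum_{i=1}^{\lceil U/J\rceil}\Big(\tfrac12(iJ)^2+(d+1)iJ\Big)\big(J+O(\log n)\big)+O(U^2\log n)=(1+o(1))\frac{U^3}6 .$$

*Setting III.* Let $P=\lfloor\sqrt{\gamma n}\rfloor$. There are at most $P$ neurons and at most $2^P$ architectures. Treat all neurons and output comparisons as one batch. This gives at most $m2^P(P+K^2)$ polynomials of degree at most $P+1$ in $P$ variables. Lemma 4 bounds the logarithm of the count by $P^2+O(P\log n)$. ∎

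**Lemma 6 (an Occam bound for limits).** *Let $\mathcal F_n$ be deterministic classes of networks with $\log\Pi_{\mathcal F_n}(m)\le(\gamma+o(1))n$. Almost surely, every subsequential limit $q$ of interpolators $f_n\in\mathcal F_n$ satisfies $\mathcal H(q)\le\gamma$.*

*Proof.* Write $Z=(X,Y)$, $Z_i=(X_i,Y_i)$ and $I_f(x,y)=\mathbf 1\{f(x)=y\}$. Fix a bounded measurable function $\psi\ge1$ and a number $\varepsilon>0$ such that

$$\vartheta:=\mathbb E\log\psi(Z)-\varepsilon>\gamma+\log(1+2\varepsilon). \tag{A.4}$$

Let $E_n$ be the event that $\prod_{i\le n}\psi(Z_i)\ge2^{n\vartheta}$ and some interpolator $f\in\mathcal F_n$ has $\mathbb E[\psi I_f]\le1+\varepsilon$. Events of this kind are projections of Borel sets, so they are universally measurable.

Given a sample in $E_n$ and a witness $f$, draw $Z_{n+1},\dots,Z_m$ independently. Since $\psi$ is bounded and $n/m\to0$, Chebyshev's inequality shows that, for large $n$, with probability at least $\frac12$,

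$$\sum_{i\le m}\psi(Z_i)I_f(Z_i)\le(1+2\varepsilon)m . \tag{A.5}$$

Now fix the $m$ points and order them uniformly at random. Consider one labeling that satisfies (A.5). Count the ordered $n$-tuples of indices on which it is correct and whose product of $\psi$-values is at least $2^{n\vartheta}$. Expanding the $n$th power of (A.5) shows that there are at most $2^{-n\vartheta}((1+2\varepsilon)m)^n$ of them. The first $n$ indices are uniform among at least $(m-n)^n$ tuples. A union bound over labelings gives

$$\mathbb P(E_n)\le2\,\Pi_{\mathcal F_n}(m)\Big(2^{-\vartheta}(1+2\varepsilon)\frac m{m-n}\Big)^n .$$

By (A.4), this is summable. By the strong law of large numbers, the product condition in $E_n$ holds for all large $n$. Hence almost surely, for all large $n$,

$$\mathbb E[\psi I_f]>1+\varepsilon\qquad\text{for every interpolator }f\in\mathcal F_n. \tag{A.6}$$

For each integer $M$, choose a countable $L^1$-dense family among the functions with values in $[1,M]$. Almost surely, (A.6) holds eventually for every $\psi$ in these families and every rational $\varepsilon$ that satisfy (A.4).

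On this event, suppose that a limit $q$ has $\mathcal H(q)>\gamma$. For large $M$, the function $\psi^*(x,y)=\min\{M,1/q_y(x)\}$ satisfies

$$\mathbb E\log\psi^*(Z)>\gamma,\qquad\mathbb E[\psi^*(Z)q_Y(X)]\le1 .$$

Choose a small rational $\varepsilon$, and then $\psi$ in the dense family so close to $\psi^*$ that (A.4) holds and $\mathbb E[\psi(Z)q_Y(X)]<1+\varepsilon$. Along the subsequence, weak convergence gives

$$\mathbb E[\psi I_{f_n}]=\sum_y\int\psi(x,y)\,\eta_y(x)\,\mathbf 1\{f_n(x)=y\}\,d\mu\longrightarrow\mathbb E[\psi(Z)q_Y(X)].$$

This contradicts (A.6). ∎

**Proof of Theorem 2.** Apply Lemmas 5 and 6 for all rational $\gamma>0$ at once. Suppose that $f_n\rightharpoonup q$ along a subsequence on which $\liminf\operatorname{cap}_n(f_n)/n<\mathcal H(q)$. Choose a rational $\gamma$ strictly between these two quantities. Along a further subsequence, $\operatorname{cap}_n(f_n)\le\gamma n$. Lemma 6 then gives $\mathcal H(q)\le\gamma$, a contradiction. ∎

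## B Proof of Main Results in Section 5

### B.1 Proof of Theorems 3 and 4

Apply Theorem 1 with $q=\eta$. Almost surely, every minimal sequence satisfies $\limsup\operatorname{cap}_n(f_n)/n\le\lambda H$. Every subsequence has a further subsequence that converges to some kernel $q$. Along it, Theorem 2 and Proposition 1 give

$$H\le\mathcal H(q)\le\liminf\frac{\operatorname{cap}_n(f_n)}n\le\limsup\frac{\operatorname{cap}_n(f_n)}n\le\lambda H .$$

Thus every limit point of $R(f_n)$ equals $R(q)$ for a kernel with $\mathcal H(q)\le\lambda H$. The three bounds of Proposition 1 prove Theorem 4.

If $\lambda=1$, then $\mathcal H(q)=H$, so $q=\eta$ and $\operatorname{cap}_n(f_n)/n\to H$ along the further subsequence. Since the first subsequence was arbitrary, the whole sequence converges. Finally, $R(\eta)=R_{\rm NN}$. This proves Theorem 3. ∎

### B.2 Proof of Theorem 5

Suppose that $\operatorname{cap}_n(s_n)/n\to\infty$. Let $q^{(j)}$ predict a Bayes label with probability $1-1/j$, and a uniform label otherwise. Then

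$$\mathcal H(q^{(j)})\le\log(jK),\qquad R(q^{(j)})\le R^*+1/j .$$

By Theorem 1, almost surely, for every $j$ and all sufficiently large $n$, some interpolator of size at most $s_n$ has risk at most $R^*+2/j$. Letting $j$ tend to infinity slowly proves the first claim.

Otherwise, $\operatorname{cap}_n(s_n)/n$ is bounded along a subsequence. Any interpolators of size at most $s_n$ converge along a further subsequence to a kernel $q$, and Theorem 2 gives $\mathcal H(q)<\infty$. Since the distribution is noisy, Proposition 1 gives $R(q)>R^*$. Hence $R(f_n)$ does not tend to $R^*$. ∎
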